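\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\u{\mathbf{u}}
\def\El{E_{\rm lag}}
\def\Es{E_{\rm sos}}

\begin{document}
\title[Degree thresholds for Lagrange multipliers]{Degree thresholds for polynomial Lagrange multipliers on the $\ell_{2d}$ ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemi, Lasserre and Marshall bound a polynomial of degree $\le 2d$ from below on the ball $\{\x\in\R^n:\sum x_i^{2d}\le M\}$ by dualizing the constraint and applying a global bound to the Lagrangian. We study the limits of this approach when the multiplier is any globally nonnegative polynomial of degree $\le 2k$ and the Lagrangian is minimized exactly. Let $E$ be the worst-case duality gap, relative to the range of the objective on the ball. If $\log n=o(d)$ and $k\le d$, then $1+E=e^{o(d)}4^d/\binom{2d}{k}$, so the gap stops being exponential at $k\sim d$. With exponentially many variables the threshold doubles. For fixed $\delta,\eta>0$, the gap is exponential in $d$ whenever $n\ge e^{\delta d}$ and $k\le(2-\eta)d$, while $E\le\sqrt d$ at $k=2d$ for every $n$. For $n=o(d)$ and $k\le d$, Lasserre's hierarchy attains the optimal exponential rate.
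\end{abstract}

\maketitle

\section{Introduction}

A common way to bound a polynomial from below on a set is to move the constraints into the objective and then bound the result on all of $\R^n$. For $f$ of degree $\le 2d$ and the constraint $g:=M-\sum x_i^{2d}\ge0$, one looks for an identity $f-\gamma=\sigma+\tau g$ with $\sigma$ and $\tau$ nonnegative on $\R^n$. For instance, one may take:
\begin{itemize}
\item $\tau$ constant and $\sigma$ certified by the geometric program of \cite{gm}, as Ghasemi, Lasserre and Marshall do in \cite{glm};
\item $\tau$ constant and $\sigma$ a sum of nonnegative circuit polynomials \cite{diw};
\item $\sigma$ and $\tau$ sums of squares with $\deg\tau\le2k$, which is Lasserre's hierarchy \cite{las}.
\end{itemize}
Each method can lose accuracy in two places. The certificate may fail to recognize a nonnegative polynomial, and there may be a duality gap, which no better certificate removes. A univariate quartic with such a gap appears in \cite[Example 2.3]{glm}.

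Lagrangian duals with sums of squares as multipliers were studied by Kim, Kojima and Waki \cite{kkw}, who proved convergence as the degree grows. Jukic \cite{juk} showed that nonnegative polynomial multipliers do not give an exact S-lemma for ternary quartic forms. For Lasserre's hierarchy, Slot \cite{slot} proved the rate $O(k^{-2})$ on the Euclidean ball. The optimal rate $k^{-4}$ under the linear independence constraint qualification was recently announced, with formally verified proofs, in \cite{opt}.

These rates describe $k\to\infty$, with constants that depend on the degree and the dimension. They do not determine the error when $d$ and $n$ are large and $k$ is at most a small multiple of $d$. Large $d$ and $n$ are exactly what the method of \cite{glm} is designed for.

{\bf Contribution.} We determine, up to a factor $1+o(1)$, the degree a globally nonnegative multiplier must have before the worst-case relative gap stops being exponential in $d$. For constant multipliers the gap is $4^{d-1}$, to within $1$. If $\log n=o(d)$, the threshold is $\deg\tau=2d$, and we find the exact exponential rate below it.

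Our main result is a construction showing that, if $n\ge e^{\delta d}$ for any fixed $\delta>0$, the threshold is $\deg\tau=4d$. At that degree the square of an affine function of $f$ gives a gap of at most $\sqrt d$ in every dimension. The doubling does not occur on the Euclidean ball. The lower bounds apply to every method of certifying $\sigma$ and $\tau$. To our knowledge neither threshold was known.

\section{Main result}

\subsection*{Notation and definitions}

Throughout, $d\ge2$, $p:=2d$ and $\|\x\|:=(\sum x_i^p)^{1/p}$. Let $\R[\x]_{2d}$ be the space of polynomials of degree $\le2d$ in $\x=(x_1,\dots,x_n)$. Put $g:=M-\|\x\|^p$ with $M>0$. Write $f_{*,M}$ and $f^*_M$ for the minimum and maximum of $f$ on $B_M:=\{g\ge0\}$. For an integer $k\ge0$, define
\[
f^{(k)}_{{\rm lag},M}:=\sup\Big\{\inf_{\R^n}(f-\tau g)\;:\;\tau\in\R[\x],\ \deg\tau\le2k,\ \tau\ge0\text{ on }\R^n\Big\}.
\]
For $k=0$ this is the dual value in \cite[Lemma 2.2]{glm}. Lasserre's bound $f^{(k)}_{{\rm sos},M}$ is the supremum of all $\gamma$ with $f-\gamma\in\mathcal Q_k$, where $\mathcal Q_k$ is the cone of polynomials $\sigma+\tau g$ with $\sigma,\tau$ sums of squares, $\deg\tau\le2k$ and $\deg\sigma\le2k+2d$. Clearly
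\[
f^{(k)}_{{\rm sos},M}\le f^{(k)}_{{\rm lag},M}\le f_{*,M}.
\]
We recall what is needed about the geometric programming bound $f_{{\rm gp},M}$.

\begin{proposition}[{\cite[Theorem 2.4 and \S3]{glm}}]\label{glm}
For $f\in\R[\x]_{2d}$, the bound $f_{{\rm gp},M}$ is finite and $f_{{\rm gp},M}\le f^{(0)}_{{\rm sos},M}$. It depends only on $f(0)$, the coefficients of the $x_i^{2d}$, and the terms of $f$ that are not squares.
\end{proposition}

Let $T_K$ be the Chebyshev polynomial, so that $T_K(\cosh v)=\cosh Kv$. If a univariate polynomial $P$ has degree $\le K$ and $|P|\le1$ on $[-1,1]$, the inequalities of Chebyshev and Markov \cite{riv} state that
\begin{equation}\label{cm}
|P(s)|\le T_K(s)\quad(s\ge1),\qquad |P'(s)|\le K^2\quad(|s|\le1).
\end{equation}
We also use
\begin{equation}\label{arc}
\operatorname{arccosh}(e^s)=s+\log\big(1+\sqrt{1-e^{-2s}}\big)\le s+\sqrt{2s}\qquad(s\ge0).
\end{equation}

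\subsection*{Problem statement}

We want to estimate the worst-case relative gap
\[
\El(n,d,k):=\sup_f\frac{f_{*,M}-f^{(k)}_{{\rm lag},M}}{f^*_M-f_{*,M}},
\]
where $f$ runs over the nonconstant elements of $\R[\x]_{2d}$. Define $\Es(n,d,k)\ge\El(n,d,k)$ in the same way. Both quantities are nonincreasing in $k$. They are nondecreasing in $n$, because unused variables can be set to zero. By scaling they do not depend on $M$, so from now on $M=1$.

For upper bounds we may assume $f_{*,1}=0$ and $f^*_1=1$. Applying (\ref{cm}) on lines through the origin then gives
\begin{equation}\label{out}
|f(\x)|\le T_{p}(\|\x\|)\quad\text{and}\quad|1-2f(\x)|\le T_{p}(\|\x\|)\qquad\text{for }\|\x\|\ge1.
\end{equation}

\subsection*{Main result}

Put $R(d,k):=4^d/\binom{2d}{k}$. The first theorem settles the case of subexponentially many variables.

\begin{thm}\label{few}
For all $n\ge1$ we have $4^{d-1}-1\le\El(n,d,0)\le4^{d-1}$. For $0\le k\le d$,
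\[
\frac{R(d,k)}{170\,d^3}-1\;\le\;\El(n,d,k)\;\le\;34\,n^2e^{2\sqrt{d\log 2n}}\,R(d,k).
\]
\end{thm}

Since $R(d,d)=O(\sqrt d)$, one might expect multipliers of degree $2d$ to remove the exponential gap in every dimension. Our main theorem shows that they do not.

\begin{thm}\label{main}
There is an absolute constant $c>0$ with the following property. For all $\delta,\eta\in(0,1]$ and all sufficiently large $d$ (depending on $\delta$ and $\eta$),
\[
\El(n,d,k)\ge\exp(c\,\delta\eta^4d)\qquad\text{whenever }n\ge e^{\delta d}\text{ and }k\le(2-\eta)d.
\]
\end{thm}

The constant $2$ cannot be increased.

\begin{thm}\label{upper}
For all $n\ge1$ we have $\El(n,d,2d)\le\sqrt d$. Moreover, $\El(n,d,k)\le\epsilon$ if $0<\epsilon\le1$ and $k\ge4d\,\epsilon^{-1/2}\log(4d/\epsilon)$.
\end{thm}

The proofs are in \S\ref{easy} and \S\ref{hard}. Together with Stirling's formula and monotonicity in $k$, the three theorems give the following classification.

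\begin{cor}\label{class}
Let $d\to\infty$ with $k/d\to\kappa\ne2$ and $(\log n)/d\to\delta\in[0,\infty]$. If $\kappa<1$, or if $\kappa<2$ and $\delta>0$, then $\El(n,d,k)\ge e^{\Omega(d)}$. In all other cases $\El(n,d,k)\le e^{o(d)}$. If $\delta=0$ and $\kappa\le1$, then
\begin{equation}\label{rate}
\big(1+\El(n,d,k)\big)^{1/d}\longrightarrow\kappa^\kappa(2-\kappa)^{2-\kappa}\qquad(0^0=1).
\end{equation}
\end{cor}

For $\delta>0$ we do not determine the exact exponential rate when $0<\kappa<2$, nor what happens when $k<2d$ and $k/d\to2$. Note also that the upper bounds on $\El$ assume exact minimization of the Lagrangian, so they are not algorithms.

\section{Comparison with other bounds}

\subsection*{Comparison with the bound of Ghasemi, Lasserre and Marshall}

By Theorem \ref{few}, no replacement for the geometric program in \cite{glm} can bring the worst-case relative error below $4^{d-1}-1$ while the multiplier stays constant. The geometric program itself loses a further exponential factor.

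\begin{exm}
Let $n=1$ and $f=-T_{2d}$. This polynomial is even and its coefficients sum to $-1$. Their absolute values sum to $S:=|T_{2d}(\sqrt{-1})|\ge\frac12(3+2\sqrt2)^d$. Let $\tilde f$ be obtained by deleting the nonconstant terms with positive coefficient. The leading term is negative and is kept, so Proposition \ref{glm} gives
\[
f_{{\rm gp},1}=\tilde f_{{\rm gp},1}\le\tilde f(1)\le1-\tfrac12(S+1).
\]
The relative error of $f_{{\rm gp},1}$ is therefore at least $\frac18(3+2\sqrt2)^d-1$, where $3+2\sqrt2\approx5.83$.
\end{exm}

\subsection*{Comparison with the bounds of Lasserre}

With few variables, sums of squares achieve the same exponential rate as arbitrary nonnegative polynomials.

\begin{proposition}
There is an absolute constant $C$ such that $\Es(n,d,k)\le e^{C\sqrt{dn}}R(d,k)$ for $0\le k\le d$. Hence (\ref{rate}) also holds for $\Es$ when $n=o(d)$ and $\kappa\le1$.
\end{proposition}

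\begin{proof}
We reduce to one variable by the Cauchy--Schwarz inequality, as is done for monomials in \cite{ln}. For $h\in\R[\x]_{2d}$ put $[h]:=\inf\{A:A\pm h\in\mathcal Q_k\}$. By Proposition \ref{glm} this is a finite seminorm. If $P_1,P_2$ have degree $\le d$, then $sP_1^2+s^{-1}P_2^2\pm2P_1P_2$ is a square for each $s>0$. Hence
\[
[P_1P_2]^2\le[P_1^2]\,[P_2^2].
\]
Let $T_\alpha:=\prod_iT_{\alpha_i}(x_i)$. Let $\Lambda_r$ be the maximum of $[T_\alpha]$ over all $\alpha$ with $|\alpha|\le2d$ and at most $r$ nonzero entries. Nonnegative univariate polynomials are sums of squares, and $1-x_i^p=g+\sum_{j\ne i}x_j^p$. So Theorem \ref{few} gives
\[
\Lambda_1\le1+2\El(1,d,k)\le e^{O(\sqrt d)}R(d,k).
\]

If $|\beta|\le d$ and $\beta$ has at most $r$ nonzero entries, then $[T_\beta^2]\le\Lambda_r$, because $T_j^2=(1+T_{2j})/2$. Given $\alpha$ as in the definition of $\Lambda_r$, write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\le d$ and with supports that share at most one index. One of the two supports has at most $\lceil r/2\rceil$ elements. If they are disjoint, then $T_\alpha=T_\beta T_\gamma$. If they share the index $i$, say with $\beta_i\ge\gamma_i$, then
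\[
T_\alpha=2T_\beta T_\gamma-T_{\beta-\gamma_ie_i}T_{\gamma-\gamma_ie_i}.
\]
Thus $\Lambda_r\le3(\Lambda_r\Lambda_{\lceil r/2\rceil})^{1/2}$. It follows that $\Lambda_r\le9\Lambda_{\lceil r/2\rceil}$ and $\Lambda_n\le9n^4\Lambda_1$.

Now let $f=\sum c_\alpha T_\alpha$ have range $[0,1]$ on $B_1$. By (\ref{arc}) and (\ref{out}), $|f|\le T_p(n^{1/p})\le e^{O(\sqrt{dn})}$ on $[-1,1]^n$. By orthogonality, $|c_\alpha|\le2^{\min(n,p)}e^{O(\sqrt{dn})}=e^{O(\sqrt{dn})}$. The number of coefficients is
\[
\binom{n+p}{n}=\sum_j\binom nj\binom pj\le\sum_j\frac{(np)^j}{j!^2}\le e^{2\sqrt{np}}.
\]
Therefore $-f^{(k)}_{{\rm sos},1}\le[f]\le e^{O(\sqrt{dn})}R(d,k)$.
\end{proof}

\begin{rem}
Theorem \ref{main} has no analogue on the Euclidean ball. Put $r=\|\x\|_2$. Then $\tau=(1-T_d(r)^2)/(1-r^2)$ is a nonnegative polynomial in $\x$ of degree $2d-2$. If $f\in\R[\x]_{2d}$ has range $[0,1]$ on $\{r\le1\}$, then $f\ge1-T_d(r)^2$ for $r\ge1$, as in (\ref{out}). So $f-\tau\cdot(1-r^2)\ge-1$ everywhere, and the relative gap is at most $1$ at $k=d-1$ in every dimension.
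\end{rem}

\section{Proof of Theorems \ref{few} and \ref{upper}}\label{easy}

\begin{proof}[Proof of Theorem \ref{few}]
First let $k=0$. If $f$ has range $[0,1]$ on $B_1$, then outside $B_1$ we have $f\ge1-T_d(\|\x\|)^2\ge-4^{d-1}\|\x\|^p$ by (\ref{out}). So $f-4^{d-1}g\ge-4^{d-1}$ on $\R^n$. Conversely, $f=1-T_d(x)^2$ has range $[0,1]$ on $[-1,1]$. The Lagrangian $f-\lambda g$ is bounded below only if $\lambda\ge4^{d-1}$, and its value at $0$ is then at most $1-4^{d-1}$.

Now let $0\le k\le d$ and $R=R(d,k)$. The substitution $s=e^{-v}/(2\cosh v)$ gives
\[
\Psi:=\sup_{v\ge0}\frac{e^{(p-2k)v}}{\cosh^pv}=4^d\sup_{0<s\le1/2}s^k(1-s)^{p-k}.
\]
The binomial probability $\binom pks^k(1-s)^{p-k}$ is at most $1$. At $s=k/p$ it is the largest of $p+1$ probabilities that sum to $1$. Hence
\begin{equation}\label{psi}
R/(p+1)\le\Psi\le R.
\end{equation}

For the lower bound, take $n=1$ and $f=-T_p$. Suppose that $f-\tau g\ge-A$ on $\R$, with $\tau\ge0$ of degree $\le2k$. The polynomial $\tau g$ has degree $\le4d$, vanishes at $\pm1$, and takes values in $[0,A+1]$ on $[-1,1]$. Since $g\ge1-|x|$ there, Markov's inequality gives $\tau\le16d^2(A+1)$ on $[-1,1]$. At $x=\cosh v$, Chebyshev's inequality yields
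\[
\tfrac12e^{pv}\le T_p(x)\le A-\tau(x)g(x)\le17d^2(A+1)\,e^{2kv}\cosh^pv.
\]
So $(A+1)/2\ge\Psi/(68d^2)\ge R/(170d^3)$. The relative error of the bound $-A$ is $(A-1)/2$, which proves the lower bound.

For the upper bound, let $f$ have range $[0,1]$ on $B_1$. Define $u>0$ by $\cosh u=(2n)^{1/p}$, and put
\[
\lambda:=8Re^{pu},\qquad\tau:=\lambda\Big(1+\sum_iT_k(x_i)^2\Big).
\]
If $\|\x\|^p\le2$, then $f(\x)\ge-e^{pu}$ by (\ref{out}), and $\tau(\x)g(\x)\le\lambda(n+1)$.

If $\|\x\|^p\ge2$, define $v\ge0$ by $\cosh v=\max(1,|x_1|,\dots,|x_n|)$. Then $\cosh v\le\|\x\|\le\cosh u\cosh v\le\cosh(u+v)$. By (\ref{psi}) and (\ref{out}),
\[
-\tau(\x)g(\x)\ge\frac{\lambda e^{2kv}}4\cdot\frac{\cosh^pv}2\ge e^{p(u+v)}\ge-f(\x).
\]
Therefore $f-\tau g\ge-17nRe^{pu}$ on $\R^n$. Finally, $e^{pu}\le2n\,e^{2\sqrt{d\log2n}}$ by (\ref{arc}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Effective Positivstellens\"atze such as \cite{bm} use multipliers that are polynomials in the constraint. Here we use a polynomial in the objective. Let $f$ have range $[0,1]$ on $B_1$. For $\lambda>0$ and an integer $j\ge1$, put
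\[
\tau:=\lambda\,T_j(1-2f)^2,\qquad\deg\tau\le4dj.
\]
Then $f-\tau g\ge-\lambda$ on $B_1$, and also at every point outside $B_1$ where $f\ge-\lambda$.

At any remaining point, write $\|\x\|=\cosh v$ and $f(\x)=-\sinh^2w$, with $v,w>0$ and $\sinh^2w>\lambda$. Then $1-2f(\x)=\cosh2w$, so $w\le dv$ by (\ref{out}). Hence
\[
-g(\x)=(1+\sinh^2v)^d-1\ge dv^2\ge w^2/d.
\]
Since $\cosh2jw\ge\cosh w\cosh((2j-1)w)$ and $w\cosh w\ge\sinh w$, we get
\[
-\tau(\x)g(\x)\ge\frac\lambda d\cosh^2\big((2j-1)w\big)\,|f(\x)|.
\]
It is thus enough that $\lambda\cosh^2((2j-1)w)\ge d$. For $j=1$ and $\lambda=\sqrt d$, this follows from $\cosh^2w>\lambda$. For $\lambda=\epsilon\le1$ we have $w\ge\sqrt\epsilon/2$, so $\cosh^2((2j-1)w)\ge e^{j\sqrt\epsilon}/4$. Then $j=\lceil\epsilon^{-1/2}\log(4d/\epsilon)\rceil$ suffices.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{hard}

A good multiplier must be small on the ball and large where $f$ is very negative. At $\|\z\|=\cosh v$, with $v$ small, a Chebyshev polynomial in a suitable linear form has size $e^{\Omega(pv)}$. We first show that a polynomial which does not know this linear form reaches only $e^{O(pv^2)}$ on average. We then store the name of the form in one of exponentially many blocks of variables. The objective reads the correct block, up to a sign, using degree almost $p$. A nonnegative multiplier needs about twice that degree to find it.

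Several ingredients come from query complexity. Symmetrization followed by Markov's inequality, used in Lemmas \ref{vec} and \ref{sens}, is the method of Nisan and Szegedy \cite{ns}. Storing information behind an address resembles the cheat sheets of \cite{abk}, and the Hadamard encoding is that of \cite{bv}. Lemma \ref{vec} is in the spirit of the description of symmetric polynomials on $\ell_p$ in \cite{nem}. The estimate behind Lemma \ref{unc}, for polynomials with a multiple zero at $1$, is classical; see \cite{bek}.

\subsection*{Three lemmas}

\begin{lemma}\label{vec}
Fix $0<\omega\le1$ and put $J:=\lceil8/\sqrt\omega\rceil$. For all large even $p$ there are $N<e^{2\omega p}$ and a random vector $\xi\in\R^N$, with $\|\xi\|=1$ and at most $e^{4\omega p^2}$ possible values, such that
\[
|\E\,G(\rho\xi)|\le6\,(16p^2\rho^p)^J\qquad(1\le\rho\le e^{\omega/2})
\]
for every polynomial $G$ of degree $\le2p$ with $|G(\z)|\le1$ for $\|\z\|\le1$.
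\end{lemma}

\begin{proof}
Put $m:=\lceil8p^2e^{\omega p/2}\rceil$ and $N:=\lceil16p^2e^{\omega p}\rceil m$. Then $N+1\le e^{2\omega p}$ for large $p$. Let $\xi=m^{-1/p}\mathbf 1_S$, where $S$ is a uniformly random $m$-subset of $\{1,\dots,N\}$. By Carath\'eodory's theorem, the moments of $\xi$ of degree $\le2p$ are reproduced by a distribution on at most $(N+1)^{2p}\le e^{4\omega p^2}$ of its values. So it suffices to prove the inequality for this $\xi$.

Let $\Gamma(s,h)$ be the mean of $G(s\mathbf 1_S)$ over all $h$-subsets $S$. A fixed set of $i$ indices lies in $S$ with probability $\binom hi/\binom Ni$. Hence
\[
\Gamma(s,h)=\sum_{i=0}^{2p}Q_i(s)h^i,\qquad\deg Q_i\le2p.
\]
Let $H$ be an integer with $8p^2\le H\le N$, and let $|s|\le H^{-1/p}$. Then $|\Gamma(s,h)|\le1$ for $h=0,1,\dots,H$. If $\mu$ is the maximum of $|\Gamma(s,\cdot)|$ on $[0,H]$, Markov's inequality bounds the derivative there by $8p^2\mu/H\le\mu$. So $\mu\le1+\mu/2$, that is, $\mu\le2$. Repeated use of Markov's inequality now gives
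\begin{equation}\label{Q}
|Q_i(s)|\le2\,(8p^2/H)^i\qquad(|s|\le H^{-1/p}).
\end{equation}

We must bound $\Gamma(s,m)$ at $s=\rho m^{-1/p}$. First take $H=\lfloor m\rho^{-p}\rfloor$, which is at least $8p^2$ and at least $m\rho^{-p}/2$. Then (\ref{Q}) gives $m^i|Q_i(s)|\le2(16p^2\rho^p)^i$. So the terms with $i\le J$ contribute at most $4(16p^2\rho^p)^J$.

For $i>J$, take $H=N$ in (\ref{Q}) and extrapolate by Chebyshev's inequality. For large $p$ we have $1\le sN^{1/p}\le e^{2\omega}$. By (\ref{arc}), $T_{2p}(e^{2\omega})\le e^{8p\sqrt\omega}\le e^{J\omega p}$. Thus
\[
m^i|Q_i(s)|\le2\,(e^{-\omega p}/2)^i\,e^{J\omega p}\le2^{1-i},
\]
and these terms contribute at most $2$.
\end{proof}

\begin{lemma}\label{unc}
Let $1\le\nu\le b$ be integers, and let $\varphi:\{\pm1\}^b\to\R$ be given by a polynomial of degree $\le b-\nu$. Then for every $a\in\{\pm1\}^b$,
\[
|\varphi(a)|\le e^{-\nu^2/(9b)}\sum_{a'}|\varphi(a')|.
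\]
\end{lemma}

\begin{proof}
Assume the sum equals $1$. Let $h(a')$ be the Hamming distance from $a'$ to $a$, and put $P(z):=\sum_{a'}\varphi(a')(-z)^{h(a')}$. Then $P(0)=\varphi(a)$, and $|P|\le1$ on the unit circle.

For $j<\nu$, the function $\varphi h^j$ has degree $<b$, so it is orthogonal to $(-1)^{h(a')}=\pm\prod_la'_l$. Hence $s\mapsto P(e^{is})$ vanishes to order $\nu$ at $0$. Its $\nu$-th derivative is bounded by $b^\nu$, so
\[
|P(e^{is})|\le(b|s|)^\nu/\nu!\le(|s|/s_0)^\nu,\qquad s_0:=\nu/(eb)<\pi.
\]
Since $\log|P|$ is subharmonic,
\[
\log|P(0)|\le\frac\nu{2\pi}\int_{-s_0}^{s_0}\log\frac{|s|}{s_0}\,ds=-\frac{\nu^2}{\pi eb}\le-\frac{\nu^2}{9b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{sens}
Let $F$ be a polynomial of degree $\le K$ with $|F|\le1$ on $\{0,1\}^m$. Then $\sum_{i=1}^m|F(e_i)-F(0)|\le4K^2$.
\end{lemma}

\begin{proof}
We may take $F$ multilinear, and then $|F|\le1$ on $[0,1]^m$. For a set $U$ of indices, the derivative of $s\mapsto F(s\mathbf 1_U)$ at $0$ is $\sum_{i\in U}(F(e_i)-F(0))$. By Markov's inequality on $[0,1]$, its absolute value is at most $2K^2$. Apply this separately to the positive and the negative differences.
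\end{proof}

\subsection*{Parameters}

Fix $\delta,\eta\in(0,1]$, and let $k\le(2-\eta)d=(1-\eta/2)p$. From now on $p$ is large in terms of $\delta$ and $\eta$, and $o(p)$ refers to $p\to\infty$ with these fixed. Put
\[
\theta:=10^{-4},\qquad v:=\theta^3\delta\eta^3,\qquad\omega:=\theta^4\delta^2\eta^4,\qquad r:=\lceil8/\delta\rceil,
\]
\[
b:=\Big\lfloor\frac{(1-\eta/4)p}r\Big\rfloor,\qquad L:=2^b,\qquad q:=\Big\lceil\frac{4\omega p^2}{b\log2}\Big\rceil,\qquad t:=\Big\lfloor\frac{\eta p}8\Big\rfloor.
\]
Take $J$, $N$ and $\xi$ from Lemma \ref{vec}. Since $r\le9/\delta$, we have $\delta p/13\le b\le\delta p/8$. Also $\omega/\delta=\theta\eta v$ and $v/\sqrt\omega=\theta\eta$. Therefore
\begin{equation}\label{par}
q\le80\,\theta\eta vp,\qquad(J+1)v\le10\,\theta\eta.
\end{equation}
The integer $\nu:=b-\lfloor k/r\rfloor$ is at least $\eta p/(4r)-1\ge\eta p/(5r)$, and $b\le p/r$. Hence
\begin{equation}\label{nu}
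\frac{\nu^2}{9b}\ge\frac{\eta^2p}{225\,r}\ge3vp.
\end{equation}

\subsection*{The polynomial}

The variables are $\x=(\y,\w,\z)$, where
\[
\y=(y_{ij})\in\R^{b\times2r},\qquad\w=(\w_a)_{a\in\{\pm1\}^b}\ \text{ with }\ \w_a\in(\R^L)^q,\qquad\z\in\R^N.
\]
Their number is $2rb+q4^b+N\le e^{\delta d}$. By monotonicity in $n$, it suffices to work with these variables.

\emph{The variables $\y$.} Put $Y_i:=\prod_{j\le r}y_{ij}$ and $Y_i':=\prod_{j>r}y_{ij}$. For $a\in\{\pm1\}^b$ let
\[
D_a(\y):=\prod_{i=1}^b\frac{Y_i+a_iY'_i}2.
\]
If $\|\y\|\le1$, then $\sum_a|D_a(\y)|=\prod_i\max(|Y_i|,|Y_i'|)\le1$.

\emph{The variables $\z$.} Since $L^q\ge e^{4\omega p^2}$, we may list the values of $\xi$ as $\xi_\ell$, with $\ell$ in a subset $\mathcal L$ of $\{1,\dots,L\}^q$. Let $\phi_\ell(\z):=\sum_i\xi_{\ell,i}^{p-1}z_i$. Then $\phi_\ell(\xi_\ell)=1$, and $|\phi_\ell(\z)|\le\|\z\|$ by H\"older's inequality.

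\emph{The variables $\w$.} Let $H_1,\dots,H_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. For $W=(W_1,\dots,W_q)\in(\R^L)^q$ and $\ell\in\mathcal L$, put
\[
\Pi_\ell(W):=\prod_{j=1}^q\big(L^{1/p-1}\langle H_{\ell_j},W_j\rangle\big)^2,\qquad\zeta_\ell:=\tfrac14L^{-1/p}(H_{\ell_1},\dots,H_{\ell_q}).
\]
Orthogonality and H\"older's inequality give
\[
\sum_i\langle H_i,W_j\rangle^2=L\|W_j\|_2^2\le L^{2-2/p}\|W_j\|^2.
\]
So $\sum_\ell\Pi_\ell(W)\le1$ when $\|W\|\le1$. Moreover $\|\zeta_\ell\|^p=q4^{-p}$, and $\Pi_{\ell'}(\zeta_\ell)$ equals $16^{-q}$ if $\ell'=\ell$ and $0$ otherwise.

Now define
\begin{equation}\label{f}
f(\y,\w,\z):=\sum_{a\in\{\pm1\}^b}D_a(\y)\sum_{\ell\in\mathcal L}\Pi_\ell(\w_a)\,T_t(\phi_\ell(\z)).
\end{equation}
Its degree is at most $rb+2q+t$, which is at most $p$ by (\ref{par}). The three estimates above show that $|f|\le1$ on $B_1$.

\subsection*{Test points}

Suppose that $\tau\ge0$ on $\R^n$, that $\deg\tau\le2k$, and that
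\begin{equation}\label{cert}
f-\tau g\ge-A\quad\text{on }\R^n.
\end{equation}
Evaluating at the origin shows that $A\ge0$. We must prove that $A$ is large. Put
\[
A':=4(A+1),\qquad\beta:=(8p)^{-1/p},\qquad\rho:=\cosh v,\qquad\rho':=4^{1/p}\rho.
\]

Let $a\in\{\pm1\}^b$ and $s\in\R$, and let $\u=(u_{a'})$ be a $0/1$ vector indexed by $\{\pm1\}^b$. Define a random point $X(a,\u,s)$ by the following independent choices.
\begin{itemize}
\item For each $i$, the row $(y_{ij})_j$ is uniform among the vectors in $\{\pm\beta\}^{2r}$ whose product of entries has sign $a_i$.
\item The index $\ell$ is drawn so that $\xi_\ell$ has the law of $\xi$. Then $\z=s\xi_\ell$, and $\w_{a'}=u_{a'}\zeta_\ell$ for every $a'$.
\end{itemize}
We always have $\|\y\|^p\le1/4$ and $\|\w\|^p\le q2^b4^{-p}\le1/4$. For such $\y,\w$ and any $\z$ with $\|\z\|^p\le1/4$, we have $g\ge1/4$. So (\ref{cert}) implies
\begin{equation}\label{small}
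0\le\tau(\y,\w,\z)\le A'\qquad(\|\z\|\le4^{-1/p}).
\end{equation}
Put $\Phi(a,\u):=\E\,\tau(X(a,\u,\rho))$, and let $e_a$ be the unit vector with index $a$. We estimate $\Phi(a,e_a)$ from both sides.

\emph{Step 1: $\Phi(a,e_a)$ is large for every $a$.} At $X(a,e_a,\rho)$ we have $Y_i'=a_iY_i$, and the $Y_i$ are independent and uniform in $\{\pm\beta^r\}$. So only the term with indices $a$ and $\ell$ survives in (\ref{f}). Thus $f$ takes each of the values $\pm V$ with probability $1/2$, where
\[
V:=\beta^{rb}\,16^{-q}\cosh tv\ge\frac{16^{-q}e^{tv}}{16p}.
\]
At this point $-g\le\rho^p$. When $f=-V$, (\ref{cert}) gives $\rho^p\tau\ge V-A$. When $f=V$, we use $\tau\ge0$. Hence
\begin{equation}\label{s1}
V\le A+2\rho^p\,\Phi(a,e_a).
\end{equation}

\emph{Step 2: $\Phi(a,0)$ is small for every $a$.} Condition on $\y$. By (\ref{small}), Lemma \ref{vec} applies to $G(\z)=\tau(\y,0,4^{-1/p}\z)/A'$. Since $\log\rho\le v^2/2<\omega/2$, we have $\rho'\le e^{\omega/2}$ for large $p$. Therefore
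\begin{equation}\label{s2}
\Phi(a,0)\le6A'(64p^2\rho^p)^J.
\end{equation}

\emph{Step 3: the two values are close for some $a$.} For fixed $a$ and $\u$, the function $\E\,\tau(X(a,\u,s))$ is a polynomial in $s$ of degree $\le2p$. By (\ref{small}) it is bounded by $A'$ for $|s|\le4^{-1/p}$. Chebyshev's inequality gives
\[
|\Phi(a,\u)|\le A'T_{2p}(\rho')\le A'e^{2vp+o(p)}.
\]
Put $\Delta_{a'}(a):=\Phi(a,e_{a'})-\Phi(a,0)$. Since $\Phi$ has degree $\le2p$ in $\u$, Lemma \ref{sens} shows that
\begin{equation}\label{row}
\sum_{a'}|\Delta_{a'}(a)|\le A'e^{2vp+o(p)}\qquad\text{for every }a.
\end{equation}

Next consider the dependence on $a$. The mean of a monomial in the $i$-th row of $\y$ does not depend on $a_i$ unless all $2r$ exponents are odd. In that case it is a constant multiple of $a_i$. A monomial of $\tau$ has at most $\lfloor2k/(2r)\rfloor$ such rows. Hence each $\Delta_{a'}$ is a polynomial in $a$ of degree at most $\lfloor k/r\rfloor=b-\nu$. By Lemma \ref{unc}, (\ref{nu}) and (\ref{row}),
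\[
\sum_{a'}|\Delta_{a'}(a')|\le e^{-3vp}\sum_{a}\sum_{a'}|\Delta_{a'}(a)|\le2^bA'e^{-vp+o(p)}\le2^bA'.
\]
So there is an $a$ with
\begin{equation}\label{s3}
\Phi(a,e_a)\le\Phi(a,0)+A'.
\end{equation}

\emph{Conclusion.} Combine (\ref{s1}), (\ref{s2}) and (\ref{s3}), and use $\rho\le e^{v^2/2}$ and (\ref{par}). This gives
\[
V\le(A+1)\,\rho^{(J+1)p}e^{o(p)}\le(A+1)\,e^{5\theta\eta vp+o(p)}.
\]
On the other hand, $80\log16<222$, so (\ref{par}) also gives
\[
V\ge\exp\big((\tfrac18-222\theta)\eta vp-o(p)\big).
\]
Since $\frac18-227\theta>\frac1{10}$, we obtain $(A-1)/2\ge e^{\eta vp/10}$ for large $p$. All the estimates are uniform in $k$, $\tau$ and $A$. Finally, $f_{*,1}\ge-1$ and $0<f_1^*-f_{*,1}\le2$, so the relative gap of $f$ is at least
\[
e^{\eta vp/10}=\exp\big(\theta^3\delta\eta^4d/5\big).
\]
This proves Theorem \ref{main} with $c=\theta^3/5$. \qed

\begin{thebibliography}{99}
\bibitem{abk} S. Aaronson, S. Ben-David, R. Kothari. {\em Separations in query complexity using cheat sheets}, Proc. 48th ACM STOC (2016), pp. 863--876.
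\bibitem{bm} L. Baldi, B. Mourrain. {\em On the effective Putinar's Positivstellensatz and moment approximation}, Math. Program. {\bf 200} (2023), pp. 71--103.
\bibitem{bv} E. Bernstein, U. Vazirani. {\em Quantum complexity theory}, SIAM J. Comput. {\bf 26} (1997), pp. 1411--1473.
\bibitem{opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas, J. Vera. {\em Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638 (2026).
\bibitem{bek} P. Borwein, T. Erd\'elyi, G. K\'os. {\em Littlewood-type problems on $[0,1]$}, Proc. London Math. Soc. {\bf 79} (1999), pp. 22--46.
\bibitem{diw} M. Dressler, S. Iliman, T. de Wolff. {\em An approach to constrained polynomial optimization via nonnegative circuit polynomials and geometric programming}, arXiv:1602.06180 (2016).
\bibitem{glm} M. Ghasemi, J.B. Lasserre, M. Marshall. {\em Lower bounds on the global minimum of a polynomial}, arXiv:1209.3049 (2012).
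\bibitem{gm} M. Ghasemi, M. Marshall. {\em Lower bounds for polynomials using geometric programming}, SIAM J. Optim. {\bf 22} (2012), pp. 460--473.
\bibitem{juk} P. Jukic. {\em Higher degree S-lemma and the stability of quadratic modules}, arXiv:1701.07013 (2017).
\bibitem{kkw} S. Kim, M. Kojima, H. Waki. {\em Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems}, SIAM J. Optim. {\bf 15} (2005), pp. 697--719.
\bibitem{las} J.B. Lasserre. {\em Global optimization with polynomials and the problem of moments}, SIAM J. Optim. {\bf 11} (2001), pp. 796--817.
\bibitem{ln} J.B. Lasserre, T. Netzer. {\em SOS approximations of nonnegative polynomials via simple high degree perturbations}, Math. Z. {\bf 256} (2007), pp. 99--112.
\bibitem{nem} A.S. Nemirovskii, S.M. Semenov. {\em On polynomial approximation of functions on Hilbert space}, Math. USSR Sb. {\bf 21} (1973), pp. 255--277.
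\bibitem{ns} N. Nisan, M. Szegedy. {\em On the degree of Boolean functions as real polynomials}, Comput. Complexity {\bf 4} (1994), pp. 301--313.
\bibitem{riv} T.J. Rivlin. {\em Chebyshev Polynomials}, 2nd ed., Wiley, New York, 1990.
\bibitem{slot} L. Slot. {\em Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel}, SIAM J. Optim. {\bf 32} (2022), pp. 2612--2635.
\end{thebibliography}
\end{document}
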